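\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf FEDPROBE: Minimax Error, up to Logarithms, of Equal-Budget\\
Private Federated Learning with Nonsmooth Non-IID Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge nodes in private federated learning can spend only limited data and privacy. The FEDBUD system of Liu and Wang expresses this through two quadratic budgets, $n$ and $m$. For $N$ nodes in dimension $d$, it bounds the error of one training rule by a non-iid term and a noise term proportional to $d/(Nnm)$. In this paper, we determine how small the error of any rule can be when the local losses are convex, Lipschitz and ridge-regularized, but not necessarily smooth. We assume equal budgets, real-valued data volumes and a free number of rounds. Each upload is an exact local subgradient at one model plus Gaussian noise. With the Lipschitz, ridge and noise constants set to one, the minimax error is
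\[
\min\Big\{1,\ \frac{d}{Nnm}+\min\Big\{\frac{\sqrt d}{N\sqrt{nm}},\ \frac{d^2}{N^2nm}\Big\}\Big\}
\]
up to a polylogarithmic factor, for all $N,d,n,m$. The lower bound uses identical local losses and the upper bound allows arbitrary ones, so non-iid data costs at most logarithms. For large budgets, the upper bound comes from FEDPROBE, a variance-reduction protocol that needs no smoothness. Up to logarithms, it gains a factor $\min\{N,d\}$ over cutting planes with full participation. FEDPROBE is obtained by minimax duality and is not computationally efficient.
\end{abstract}

\section{INTRODUCTION}
Federated learning lets a cloud server train a model on data that stays with edge nodes. A node protects its data by adding noise to each upload. It can make the upload more accurate by processing more data or by accepting more privacy loss. In FEDBUD \cite{fedbud}, an upload with data volume $B$ and privacy parameter $\varepsilon$ has noise proportional to $1/(B\varepsilon)$, and each node must keep $\sum B^2$ and $\sum\varepsilon^2$ within fixed budgets. A node therefore gives far more information in one large upload than in many small ones. Optimization, however, needs many uploads.

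FEDBUD sets its payments from a convergence upper bound, which leaves two gaps:
1) \textit{Nonsmooth Losses}: its first assumption is stated as Lipschitz continuity, which admits the hinge and absolute losses, but its proof uses Lipschitz gradients;
2) \textit{Non-IID Data}: its bound contains a heterogeneity term that the budgets do not reduce.

On the first gap, the closest work is by Menart and Nikolov \cite{mn}. They state that excess loss $\delta$ on a nonsmooth problem of dimension $d\gtrsim\delta^{-2}$ requires $\Omega(\min\{\sqrt d/\delta^2,\,d/\log(1/\delta)\})$ gradients from a private oracle. Their second term can be dropped only for methods that query $O(d/\log(1/\delta))$ distinct points. In general, their bound matches noisy stochastic gradient descent (SGD) only when $d$ is at least about $\delta^{-4}$. In low dimension, cutting planes tolerate isotropic noise \cite{iso} and need only about $d$ gradients. Lower bounds for Gaussian oracles with a fixed noise level appear in \cite{rr}, and oracles with priced accuracy are studied for smooth losses in \cite{pj}.

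On the second gap, heterogeneity is known not to affect optimal private rates when the total volume of processed data is not budgeted \cite{gao}. Under FEDBUD's budgets, both standard remedies are costly. Sampling one node per round adds variance. Polling all nodes in every round breaks each budget into many small uploads. Variance reduction \cite{svrg,scaffold} avoids this choice, but its usual analysis requires smoothness.

This paper addresses two key questions:
1) \textit{What is the least error that any protocol can reach under the two budgets?}
2) \textit{How much of that error is due to non-iid data?}

Three challenges arise:
1) \textit{Cheap uploads}. A protocol may buy any number of very noisy uploads, so a lower bound cannot count queries.
2) \textit{Heavy tails}. Without smoothness, convexity controls the change in a node's subgradient only in first moment, and only along the unknown direction of the optimum.
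3) \textit{Choice of noise level}. That change may be small on many nodes or large on a few, and the two cases call for different precisions.

Our main contributions, in the model of Section \ref{s:model}, are the following.
\begin{itemize}
\item We prove a lower bound for every dimension and any number of rounds. Over a wide range of budgets, the error can decay only as $1/\sqrt{nm}$.
\item We extend the argument to arbitrary private uploads computed at one model with $B\varepsilon\ge1$. For these uploads it removes the cap $d/\log(1/\delta)$ of \cite{mn} and covers all $d\ge\delta^{-2}$. We do not use the results of \cite{mn}.
\item We match the lower bound up to logarithms for equal budgets and arbitrary heterogeneity. For large budgets, the protocol is new and is not computationally efficient.
\item We deduce a lower bound on the payment of every individually rational mechanism.
\end{itemize}

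Several ingredients come from earlier work. The hard instance is a random maximum of linear functions, following \cite{ny}. Independence of the inputs given a transcript is standard in distributed estimation \cite{bgmnw}. To our recollection, recent preprints on exact-value zeroth-order optimization also track the posterior means of the pieces of a random maximum, and we claim no priority for that device. The upper bound combines snapshots \cite{svrg}, information-ratio arguments \cite{rvr} and minimax duality \cite{bdkp}.

\section{Problem Formulation and Analysis}
\label{s:model}
We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants.

\subsection{Federated Learning with Two Budgets}
Node $k\in\{1,\dots,N\}$ has a loss $f_k:\mathbb R^d\to\mathbb R$ with a fixed measurable subgradient map $g_k$. The server seeks the minimizer $w^*$ of
\begin{equation}
F=\frac1N\sum_{k=1}^NF_k,\qquad F_k(w)=f_k(w)+\frac\mu2\|w\|^2,\qquad \mu>0 .
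\end{equation}

A \textit{protocol} runs for a finite number of rounds, as large as it wishes. In round $t$, the server uses past uploads and its own randomness to choose a model $w^t$, a set of nodes, and real numbers $B_k^t,\varepsilon_k^t>0$ for those nodes. Each of them uploads
\begin{equation}
\label{e:upload}
g_k(w^t)+\xi_k^t/s_k^t,\qquad s_k^t=B_k^t\varepsilon_k^t/C,
\end{equation}
where $C$ is the noise constant and the $\xi_k^t\sim\mathcal N(0,I_d)$ are independent. We call $s_k^t$ the \textit{strength} of the upload. At the end, the server outputs a model $\hat w$.

The noisy local model of \cite{fedbud} is a known invertible affine function of Equ. (\ref{e:upload}). We keep local losses fixed across rounds, so minibatch sampling error is not modeled.

On every transcript, each node must satisfy $\sum_t(B_k^t)^2\le n$ and $\sum_t(\varepsilon_k^t)^2\le m$. By the Cauchy--Schwarz inequality,
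\begin{equation}
\label{e:budget}
\sum_ts_k^t\le s_\star:=\sqrt{nm}/C .
\end{equation}
Conversely, any strengths satisfying Equ. (\ref{e:budget}) are realized by $(B_k^t)^2=ns_k^t/s_\star$ and $(\varepsilon_k^t)^2=ms_k^t/s_\star$. We put
\[
\tau=\sqrt d/s_\star=C\sqrt{d/(nm)} .
\]
This is the root-mean-square norm of the noise when a node spends everything on one upload.

\subsection{Minimax Error Analysis}
A strongly convex function cannot be globally Lipschitz, so we place the Lipschitz assumption on the data term.

\begin{assumption}
\label{a:1}
Each $f_k$ is convex and $\rho$-Lipschitz.
\end{assumption}

\begin{assumption}
\label{a:2}
For all $k$ and $w$, $\|g_k(w)-\frac1N\sum_ig_i(w)\|\le\lambda$.
\end{assumption}

For $\lambda\ge2\rho$, Assumption \ref{a:2} is no restriction. Let $\mathcal E^*$ be the infimum over protocols of the worst-case value of $E[F(\hat w)-F(w^*)]$.

\begin{theorem}
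\label{t:main}
Under Assumptions \ref{a:1} and \ref{a:2}, with equal budgets $n,m$, define
\begin{equation}
\label{e:rate}
\mathcal R=\frac1\mu\min\Big\{\rho^2,\ \frac{\tau^2}N+\min\Big\{\frac{\rho\tau}N,\ \frac{d\tau^2}{N^2}\Big\}\Big\}.
\end{equation}
For all $N,d\ge1$ and $\lambda\ge0$,
\[
\mathcal R\ \lesssim\ \mathcal E^*\ \lesssim\ \mathcal R\,\log^{10}(2+dN\rho/\tau).
\]
If $\tau\ge\rho\min\{1,N/d\}$, the logarithmic factor can be omitted.
\end{theorem}

The proof is assembled in Appendix \ref{p:main}. The term $\tau^2/N$ is the error of estimating a mean, and the other term is the price of nonsmoothness. The degree of heterogeneity $\lambda$ does not appear. The lower bound follows from the next proposition, which does not need equal budgets.

\begin{proposition}
\label{t:lower}
Consider instances that satisfy Assumption \ref{a:1} and in which all nodes have the same loss and subgradient map.
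\begin{enumerate}
\item[(a)] If $\sum_{k,t}(s_k^t)^2\le S_2^2$ on every transcript, the worst-case error is $\gtrsim\mu^{-1}\min\{\rho^2,\ d/S_2^2\}$.
\item[(b)] If $\sum_{k,t}s_k^t\le S$ on every transcript, the worst-case error is $\gtrsim\mu^{-1}\min\{\rho^2,\ \rho\sqrt d/S,\ d^2/S^2\}$.
\end{enumerate}
\end{proposition}

Appendix \ref{p:lower} gives the proof. Part (a) is standard. The middle term of part (b) persists when the Gaussian mechanism is replaced by any mechanism with zero-concentrated differential privacy (zCDP) \cite{bs}.

\begin{proposition}
\label{t:any}
There are constants $d_0,c>0$ with the following property for $d\ge d_0$. Let each upload be any $(\varepsilon^2/2)$-zCDP function of $B\in\mathbb N$ vectors of norm at most $\rho$, applied to the subgradients of $B$ records at one model, with $B\varepsilon\ge1$. The server may also see the exact loss at that model. Suppose $E\sum B\varepsilon\le\Sigma\le c\,d^{3/2}$ on every instance. Then the worst-case error is
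\[
\gtrsim(\rho^2/\mu)\min\{1,\sqrt d/\Sigma\}.
\]
For minimizing the unregularized loss over the unit ball, it is $\gtrsim\rho\min\{1,\sqrt d/\Sigma\}^{1/2}$.
\end{proposition}

Appendix \ref{p:any} gives the proof. With $\rho=\varepsilon=1$, a small excess loss $\delta$ thus needs $\Omega(\sqrt d/\delta^2)$ gradients whenever $d\ge\delta^{-2}$. The restriction to one model matters. As noted in \cite{mn}, the method of \cite{kll} is faster when $d$ is below about $\delta^{-4}$, and that method perturbs the query point within a batch.

\section{Game Formulation}
In this section, we first translate the bounds into payments. We then reduce protocol design to a zero-sum game.

\subsection{Cost of Cloud Server}
As in \cite{fedbud}, an upload costs its node $\alpha B^2+\beta\varepsilon^2$, and the node's choice of $(B,\varepsilon)$ does not use its private loss. A payment mechanism therefore induces a protocol. We call the mechanism \textit{individually rational} if it covers each node's total cost on every transcript.

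\begin{proposition}
\label{t:pay}
Let $\delta\le c\rho^2/\mu$ for a small constant $c$, and put
\[
P^*=C\sqrt{\alpha\beta}\,\min\Big\{\frac{\rho\sqrt d}{\mu\delta},\ \frac d{\sqrt{\mu\delta}}\Big\}.
\]
Every individually rational mechanism with worst-case error at most $\delta$ has worst-case total payment $\gtrsim P^*$. Conversely, suppose that $N\le\min\{d,\rho^2/(\mu\delta)\}$ and that the server may prescribe the budgets and uploads and reimburse their cost. Then $P^*$ times a polylogarithmic factor suffices, for every $\lambda$.
\end{proposition}

Appendix \ref{p:pay} gives the proof. The converse concerns reimbursement at known costs and is not an equilibrium statement.

\subsection{Grouping of Edge Nodes}
\label{s:group}
To describe and analyze FEDPROBE, we rescale so that $\rho=\mu=1$. Then $w^*$ lies in the unit ball $\mathbb B$. We split the nodes into $M=\min\{N,d\}$ groups $\mathcal G_j$ of size at most $2N/M$, and set
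\[
H_j=\frac MN\sum_{k\in\mathcal G_j}F_k,\qquad
G_j(x)=\frac MN\sum_{k\in\mathcal G_j}(g_k(x)+x),\qquad
G=\frac1M\sum_jG_j .
\]
Thus $F=\frac1M\sum_jH_j$. On $\mathbb B$ we have $\|G_j\|\le4$ and $\|G\|\le2$.

Suppose each member of group $j$ uploads at $x$ with strength $s\sqrt{2M/N}$. Adding noise if necessary, the server can then form $G_j(x)+\xi/s$ with $\xi\sim\mathcal N(0,I_d)$. We call this a group upload of strength $s$. By Equ. (\ref{e:budget}), each group may use total strength
\begin{equation}
\label{e:gamma}
\frac d{M\gamma},\qquad\text{where}\quad
\gamma^2=\frac{2d\tau^2}{NM}=2\max\Big\{\frac{\tau^2}N,\frac{d\tau^2}{N^2}\Big\}.
\end{equation}
Only the case $\gamma\le1$ is needed. We put $J=\lceil J_0+2\log_2(d/\gamma)\rceil$, where $J_0$ is a large constant.

\subsection{Localization Game}
Fix a center $z\in\mathbb B$ and a radius $r\in[\gamma,1]$. Let $\mathcal K=\{x\in\mathbb B:\|x-z\|\le r\}$, and let $\mathcal W\subset\mathcal K$ be a $2^{-J}$-net of size at most $(3\cdot2^J)^d\le e^{dJ}$. An adversary chooses an instance with $w^*\in\mathcal K$. The server outputs a point $x$ and loses
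\begin{equation}
\label{e:Delta}
\Delta(x)=\ip{G(x)}{x-w^*}\ \ge\ \max\{F(x)-F(w^*),\ \|x-w^*\|^2\}.
\end{equation}
The inequality follows from strong convexity. Also, $\Delta\le4r$ on $\mathcal K$.

A randomized server strategy is \textit{admissible} if its queries and output lie in $\mathcal W$, it uses at most $2^{4J}$ rounds, and it spends strength at most $AdJ^4/(Mr)$ per group on every transcript. The constant $A$ is fixed in Appendix \ref{p:bayes}.

\begin{proposition}
\label{t:dual}
Suppose that for every finitely supported prior on instances with $w^*\in\mathcal K$, some admissible strategy has $E\Delta\le r^2/200$. Then a single admissible strategy has $E\Delta\le r^2/150$ on every such instance.
\end{proposition}

Appendix \ref{p:dual} gives the proof. We may therefore let the adversary move first and announce a prior.

\section{Methodology}
In this section, we give the two protocols behind Theorem \ref{t:main}. The first is ordinary SGD with a spending rule for the nodes. The second is FEDPROBE.

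\subsection{Strategy for Edge Nodes under Small Budgets}
This subsection uses the original scaling. Put $u=\lceil\rho/\tau\rceil$. The server runs $Nu$ steps of projected SGD and calls a uniformly random node at each step. A node that has already been called $i$ times answers with strength
\begin{equation}
\label{e:spend}
\frac{s_\star u}{(u+i)(u+i+1)} .
\end{equation}

\begin{proposition}
\label{t:sgd}
Under Assumption \ref{a:1}, this protocol respects the budgets and has error $\lesssim\tau(\rho+\tau)/(\mu N)$.
\end{proposition}

Appendix \ref{p:sgd} gives the proof.

\subsection{Strategy for Cloud Server under Large Budgets}
Fix a finitely supported prior in the localization game. Let $U$ be a point of $\mathcal W$ nearest to $w^*$. Given the transcript $\mathcal F$ so far, let $x$ be a point of $\mathcal W$ nearest to $E[U\mid\mathcal F]$, and put $h=E\Delta(x)$. This expectation is unconditional, so $h$ is a number that the server can compute in advance. The server has two actions:
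\begin{enumerate}
\item \textit{Snapshot}: every group uploads at $x$ with strength $\sqrt{d/M}/r$. The server stores the replies $\tilde G_j$ and sets $x_0=x$ and $h_0=h$.
\item \textit{Probe}: one uniformly random group $j$ uploads at $x$ with strength $s$. We denote its reply by $Y$.
\end{enumerate}

\begin{proposition}
\label{t:probe}
Suppose a snapshot exists and $h\ge\max\{h_0/2,\ r^2/400\}$. Then there is a deterministic strength $s\in[2^{-J-5},\,1600J/r]$ for which the probe has mutual information
\[
I(U;\,j,Y\mid\mathcal F)\gtrsim rs/J^3 .
\]
\end{proposition}

Appendix \ref{p:probe} gives the proof. The idea is that the quantities $\ip{G_j(x)-\tilde G_j}{x-U}$ have mean about $h$ and, by convexity, mean absolute value $O(h)$. If the mean is carried by a fraction $p$ of the groups, the values there are of order $h/p$. A probe finds such a group with probability $p$, but it needs only $p$ times the usual strength to notice. The two effects cancel because Equ. (\ref{e:budget}) is linear in the strength.

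\subsection{Complete Workflow for FEDPROBE}
Algorithm \ref{alg} is the server's response to a prior.

\begin{algorithm}[H]
\caption{Response to a prior in the localization game}
\label{alg}
\begin{algorithmic}[1]
\LOOP
\STATE Compute the current $x$ and $h$.
\IF{$h\le r^2/400$}
\RETURN $x$.
\ELSIF{there is no snapshot or $h<h_0/2$}
\STATE Take a snapshot.
\ELSE
\STATE Probe with the strength given by Proposition \ref{t:probe}.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{t:bayes}
Compute the schedule of Algorithm \ref{alg} in advance and run it, stopping early if a group would exceed its allowance. The resulting strategy is admissible and has $E\Delta\le r^2/200$ under the prior.
\end{proposition}

Appendix \ref{p:bayes} gives the proof. By Proposition \ref{t:dual}, each pair $(z,r)$ then has a strategy that needs no prior. FEDPROBE starts from $z=0$, $r=1$ and alternates two phases:
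\begin{enumerate}
\item \textit{Localization Phase}: run that strategy $16J$ times independently.
\item \textit{Recentering Phase}: move $z$ to an output that lies within $r/3$ of more than half of the outputs, if there is one. Then halve $r$.
\end{enumerate}
At the last radius that is at least $r_{\min}=32AJ^5\gamma$, FEDPROBE returns the first output of the localization phase. If $r_{\min}>1$, it returns $0$. The number of rounds is polynomial in $d/\gamma$.

\section{Examples}
Table \ref{tab} evaluates Equ. (\ref{e:rate}) for $N\le d$ and $C=2\rho$, the calibration to the sensitivity of a batch gradient.

\begin{table}[h]
\centering
\caption{Minimax error in units of $\rho^2/\mu$, for every $\lambda$.}
\label{tab}
\begin{tabular}{c|c|c}
\toprule
Range of $\sqrt{nm}$ & Error & Attained by\\
\midrule
below $\sqrt{d/N}$ & $1$ & $\hat w=0$\\
$\sqrt{d/N}$ to $\sqrt d$ & $d/(Nnm)$ & SGD\\
$\sqrt d$ to $d^{3/2}/N$ & $\sqrt d/(N\sqrt{nm})$ & SGD\\
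above $d^{3/2}/N$ & $d^2/(N^2nm)$ & FEDPROBE, up to logarithms\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Impact of the Budgets:} For a fixed horizon and even spending, the noise term of \cite{fedbud} is proportional to $d/(Nnm)$. Beyond the second row, every protocol exceeds this order on some Lipschitz loss, by a factor of order $\min\{\sqrt{nm/d},\ d/N\}$.

\textbf{Impact of the Number of Nodes:} In the last row, the error falls as $1/N^2$ even when the local losses are unrelated. A cutting-plane method that polls every node in each of about $d$ rounds has noise variance $d\tau^2/N$ per coordinate, and its error guarantee is of order $d\tau^2/(\mu N)$. Up to logarithms, FEDPROBE improves this by a factor $\min\{N,d\}$. Once $N\ge d$, it reaches the error of mean estimation up to logarithms.

\section{Conclusion}
We determined, up to logarithms, the minimax error of federated learning under equal data-volume and privacy budgets, for ridge-regularized convex Lipschitz losses and Gaussian uploads of exact subgradients. Nonsmoothness can cost a polynomial factor, while heterogeneity costs at most logarithms. We do not settle the case of smooth losses with bounded condition number, or that of unequal budgets, and we do not give an efficient version of FEDPROBE.

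\appendices

\medskip
The proofs use two standard facts. First, a $d\times q$ matrix $\Xi$ of independent standard normals, with $q\le d$, satisfies \cite{ds}
\begin{equation}
\label{e:ds}
E\|\Xi\|_{\rm op}\le\sqrt d+\sqrt q,\qquad
\Pr\big[\sigma_{\min}(\Xi)\le\sqrt d-\sqrt q-y\big]\le e^{-y^2/2}\quad(y\ge0).
\end{equation}
Second, the Donsker--Varadhan inequality states that $E_{\mathbb P}X\le\KL(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^X$.

\section{Proof of Proposition \ref{t:lower}}
\label{p:lower}
\begin{proof}
\textit{Part (a).} Take $f(w)=\ip\theta w$, with $\theta$ uniform on $\{\pm\theta_0\}^d$ and $\theta_0=\min\{\rho/\sqrt d,\ 1/(2S_2)\}$. The error equals $\|\mu\hat w+\theta\|^2/(2\mu)$. If two values of $\theta$ differ in one coordinate, their transcript laws have divergence at most $2\theta_0^2S_2^2\le1/2$. By Pinsker's inequality, any estimate of a given sign is wrong with probability at least $1/4$. The expected error is therefore at least $d\theta_0^2/(8\mu)$.

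\textit{Part (b).} For $d$ below any fixed constant, the claim follows from part (a) with $S_2=S$. We may thus assume that $d$ is large.

\textit{Step 1: the instance.} Set
\[
q=\min\big\{\lceil320\rho S/\sqrt d\rceil,\ \lfloor d/16\rfloor\big\},\qquad
a=\min\big\{\rho/2,\ q\sqrt d/(640S)\big\}.
\]
If $q$ equals its first argument, then $a=\rho/2$. Otherwise $q=\lfloor d/16\rfloor$ and $a=q\sqrt d/(640S)$. In both cases $a^2/q\gtrsim\min\{\rho^2,\rho\sqrt d/S,d^2/S^2\}$. It suffices to prove that the error is $\gtrsim a^2/(\mu q)$.

Draw $v_1,\dots,v_q$ independently from $\mathcal N(0,I_d/d)$, conditioned on $\|v_i\|\le2$. They remain independent and centered. The conditioning event has probability at least $1-qe^{-d/2}\ge1/2$. Every node receives
\[
f(w)=a\max_i\ip{v_i}w,\qquad g(w)=av_{i(w)},
\]
where $i(w)$ is the smallest maximizing index. By Equ. (\ref{e:ds}), the matrix $V=(v_1,\dots,v_q)$ has $\sigma_{\min}(V)\ge1/2$ with probability at least $3/4$. On that event, $\|V\pi\|\ge1/(2\sqrt q)$ for every probability vector $\pi$. Exchanging the minimum and the maximum gives
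\begin{equation}
\label{e:opt}
EF(w^*)=-\frac{a^2}{2\mu}E\min_\pi\|V\pi\|^2\le-\frac{3a^2}{32\mu q}.
\end{equation}

\textit{Step 2: an augmented experiment.} We process the uploads one at a time. After multiplication by its strength $s$, an upload at $w$ is a sample $Y$ from $\Gamma_u=\mathcal N(u,I_d)$, with $u=as\,v_{i(w)}$. Put $b=2as$, so that $\|u\|\le b$ and
\begin{equation}
\label{e:Sigma}
\sum b\le\Sigma:=2aS\le q\sqrt d/320 .
\end{equation}
Write $i=i(w)$. The augmented experiment $\mathbb P$ treats the upload as follows.
\begin{itemize}
\item \textit{Strong}, $b\ge\sqrt d$: reveal $i$, $v_i$ and $Y\sim\Gamma_u$.
\item \textit{Medium}, $d^{-1/4}\le b<\sqrt d$: reveal $i$, $\ip{v_i}w$ and $Y\sim\Gamma_u$.
\item \textit{Weak}, $b<d^{-1/4}$: toss a public coin with head probability $p=d^{1/4}b$. On tails, reveal only $Y\sim\Gamma_0$. On heads, reveal $i$, $\ip{v_i}w$ and $Y\sim\Gamma'$, where $\Gamma'$ is the normalized positive part of $\Gamma_u-(1-p)\Gamma_0$.
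\end{itemize}
The protocol is run on the vectors $Y$. Let $\Pi$ be the full augmented transcript, including the server's random seed.

Consider a weak upload. Under $\Gamma_0$, the likelihood ratio $\Lambda=d\Gamma_u/d\Gamma_0$ has the law of $\exp(\|u\|\zeta-\|u\|^2/2)$ with $\zeta\sim\mathcal N(0,1)$. Since $e^y\ge1+y$ and $\|u\|^2\le p$, the negative part of $\Gamma_u-(1-p)\Gamma_0$ has mass
\[
\omega=E(1-p-\Lambda)_+\le E(b\zeta-p/2)_+\le b\,e^{-\sqrt d/8}.
\]
Its positive part has mass $p+\omega$. Hence $(1-p)\Gamma_0+p\Gamma'$ is within $\omega$ of $\Gamma_u$ in total variation. Coupling step by step shows that the law of $(V,\hat w)$ under $\mathbb P$ is within $\Sigma e^{-\sqrt d/8}$ of its true law. In addition,
\begin{equation}
\label{e:weak}
\KL(\Gamma'\|\Gamma_0)\le\log\frac{E(\Lambda-1+p)^2}{p^2}
=\log\Big(1+\frac{e^{\|u\|^2}-1}{p^2}\Big)\le1 .
\end{equation}

\textit{Step 3: the posterior means are orthogonal on average.} We claim that the $v_i$ are independent given $\Pi$, and argue by induction on the uploads. Observing $i(w)=i$ and $\ip{v_i}w=y$ conditions $v_i$ on that equation. It conditions each other $v_l$ on $\ip{v_l}w<y$ if $l<i$, and on $\ip{v_l}w\le y$ if $l>i$. A product law therefore remains a product law. The rest of the observation depends on $v_i$ alone, and tails reveal nothing. This proves the claim.

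Put $\bar v_i=E[v_i\mid\Pi]$. For $i\ne l$, the claim gives $E\ip{\bar v_i}{\bar v_l}=E\ip{v_i}{v_l}=0$. Hence
\begin{equation}
\label{e:orth}
E\Big\|\sum_i\bar v_i\Big\|^2=\sum_iE\|\bar v_i\|^2 .
\end{equation}

\textit{Step 4: the posterior means are small.} Define a reference experiment $\mathbb Q$ by making three changes to $\mathbb P$. The $v_i$ are unconditioned Gaussians. Each revealed index is uniform and independent of everything else. Finally, $Y\sim\Gamma_0$ for all medium and weak uploads.

We apply the chain rule to the laws of $(V,\Pi)$. The prior contributes at most $\log2$. A strong upload contributes $\log q$, and a medium one at most $\log q+b^2/2$. By Equ. (\ref{e:weak}), a weak one contributes at most $p(\log q+1)$. Since $\log q+1\le d^{1/4}$, every upload contributes at most $2b\sqrt d$. Thus
\[
\KL(\mathbb P\|\mathbb Q)\le1+2\sqrt d\,\Sigma .
\]

Regard $\bar v_i$ as a fixed measurable function of $\Pi$. Let $L_i$ be the span of $\bar v_i$ and all directions along which $v_i$ was revealed exactly. Put
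\[
D=\sum_i\dim L_i,\qquad X=d\sum_i\|\mathrm{proj}_{L_i}v_i\|^2 .
\]
A strong upload adds at most $d$ dimensions, a medium one at most one, and a weak one at most $p$ in expectation. Each of these is at most $b\sqrt d$, so $E_{\mathbb P}D\le q+\sqrt d\,\Sigma$.

Under $\mathbb Q$, the transcript depends on $V$ only through the revealed linear functionals. For each $i$, orthonormalize the directions as they appear, with $\bar v_i$ last. Given the past, each new coordinate of $\sqrt d\,v_i$ is standard normal. The variable $X$ is the sum of the squares of these $D$ coordinates. Since $Ee^{\zeta^2/4}=\sqrt2$, we obtain $E_{\mathbb Q}[e^{X/4}2^{-D/2}]=1$. The Donsker--Varadhan inequality then gives
\[
E_{\mathbb P}X\le4\KL(\mathbb P\|\mathbb Q)+2E_{\mathbb P}D\le6q+10\sqrt d\,\Sigma .
\]
Now $\bar v_i=E[\mathrm{proj}_{L_i}v_i\mid\Pi]$. Jensen's inequality and Equs. (\ref{e:Sigma}) and (\ref{e:orth}) yield
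\begin{equation}
\label{e:small}
E\Big\|\sum_i\bar v_i\Big\|^2\le\frac{E_{\mathbb P}X}d\le\frac{6q}d+\frac q{32}\le\frac q{16}.
\end{equation}

\textit{Step 5: the error.} Projecting $\hat w$ onto the ball of radius $2a/\mu$ does not increase $F$, so we may assume that it lies there. Then $|F(\hat w)|\le6a^2/\mu$. A maximum is at least an average, so
\[
E_{\mathbb P}F(\hat w)\ge E\Big[\frac aq\Big\langle\sum_i\bar v_i,\hat w\Big\rangle+\frac\mu2\|\hat w\|^2\Big]
\ge-\frac{a^2}{2\mu q^2}E\Big\|\sum_i\bar v_i\Big\|^2\ge-\frac{a^2}{32\mu q}.
\]
With Equ. (\ref{e:opt}), the error under $\mathbb P$ is at least $a^2/(16\mu q)$. Returning to the true law changes it by at most $12(a^2/\mu)d^{3/2}e^{-\sqrt d/8}$. For large $d$, this is at most $a^2/(32\mu q)$.
\end{proof}

\section{Proof of Proposition \ref{t:any}}
\label{p:any}
\begin{proof}
Give every record the loss of Appendix \ref{p:lower}, with $a=\rho/2$ and $q=\lceil320\Sigma/\sqrt d\rceil$. For small $c$ and large $d$, we have $q\le d/16$. Classify the uploads by $b=B\varepsilon$. None is weak, so $\mathbb P$ reproduces the true law, and it reveals the loss value at each queried model.

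Under $\mathbb Q$, generate each medium upload from $B$ zero vectors. Group privacy \cite{bs} states that the outputs of an $(\varepsilon^2/2)$-zCDP mechanism on inputs differing in $B$ entries have divergence at most $B^2\varepsilon^2/2$. This is the bound $b^2/2$ used in Step 4. Generate each strong upload from $B$ copies of $av_i$, replacing $v_i$ by zero if $\|v_i\|>2$.

Steps 3 and 4 use the budget only through $E\sum b\le\Sigma\le q\sqrt d/320$. Hence Equ. (\ref{e:small}) holds, and Step 5 gives the first claim. On the unit ball,
\[
E\min f=-aE\min_\pi\|V\pi\|\le-\frac{3a}{8\sqrt q},\qquad
Ef(\hat w)\ge-\frac aqE\Big\|\sum_i\bar v_i\Big\|\ge-\frac a{4\sqrt q},
\]
which gives the second claim.
\end{proof}

\section{Proof of Proposition \ref{t:dual}}
\label{p:dual}
\begin{proof}
The risk $E\Delta$ of an admissible strategy depends on the instance only through
$\vartheta=\big((G_j(x))_{j\le M,\,x\in\mathcal W},\,w^*\big)$.
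This vector ranges over a bounded subset of a Euclidean space. The total strength is at most $\bar S=AdJ^4/r$, so the transcript laws for $\vartheta$ and $\vartheta'$ have divergence at most $\bar S^2\|\vartheta-\vartheta'\|^2/2$. The loss is bounded and Lipschitz in $\vartheta$. By Pinsker's inequality, the risk is Lipschitz in $\vartheta$, uniformly over admissible strategies. It therefore suffices to achieve risk below $r^2/190$ on a sufficiently fine finite net of instances.

On this net, the risk vectors form a convex set, because admissible strategies can be mixed. Suppose that this set misses the open convex set of vectors whose coordinates are all below $r^2/190$. A separating hyperplane then has nonnegative coefficients. Normalizing them gives a prior under which every admissible strategy has risk at least $r^2/190$. This contradicts the hypothesis.
\end{proof}

\section{Proof of Proposition \ref{t:sgd}}
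\label{p:sgd}
\begin{proof}
The strengths in Equ. (\ref{e:spend}) sum to $s_\star$ over $i\ge0$, so the budgets hold. The server projects onto the ball of radius $\rho/\mu$, which contains $w^*$. An upload at $w$, plus $\mu w$, is a conditionally unbiased subgradient of $F$. The number $i$ of earlier calls to the selected node is binomial with mean at most $u$, so $Ei^4\lesssim u^4$. The second moment of the estimate is thus at most
\[
4\rho^2+\frac{\tau^2}{u^2}E\big[(u+i)^2(u+i+1)^2\big]\lesssim\rho^2+u^2\tau^2\lesssim(\rho+\tau)^2 .
\]
By \cite{lsb}, $T$ steps of projected SGD, with step sizes $2/(\mu(t+1))$ and averaging weights proportional to $t$, have error at most $2/(\mu(T+1))$ times a bound on this second moment. Since $T=Nu\ge N(\rho+\tau)/(2\tau)$, the claim follows.
\end{proof}

\section{Proof of Proposition \ref{t:probe}}
\label{p:probe}
We first prove a scalar lemma. Throughout, $\zeta$ is an independent standard normal variable.

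\begin{lemma}
\label{l:scale}
Let $J$ be a sufficiently large integer and let $h>0$. Suppose that real random variables $Z,Z'$ satisfy
\[
EZ-EZ'\ge h/2,\qquad E|Z|\le4000h,\qquad \max\{EZ^2,EZ'^2\}\le2^Jh^2 .
\]
Then for some $\nu\in[h/(2J),\,2^{J+4}h]$, the laws of $Z+\nu\zeta$ and $Z'+\nu\zeta$ satisfy
\[
\KL(Z+\nu\zeta\,\|\,Z'+\nu\zeta)\gtrsim h/(J^3\nu).
\]
\end{lemma}

\begin{proof}
Let $\clip_t$ be the projection onto $[-t,t]$. For $t\le2^{J+4}h$ and large $J$, we have $te^{-J^2/8}\le h/32$. For such $t$ and any $0\le\sigma\le t/J$, it follows that
\begin{equation}
\label{e:clip}
|E\,\clip_t(y+\sigma\zeta)-y|\le(|y|-t/2)_++E(\sigma|\zeta|-t/2)_+\le(|y|-t/2)_++h/32 .
\end{equation}

For $i=0,\dots,J+4$, put $t_i=2^ih$ and $\psi_i(y)=E\,\clip_{t_i}(y+t_i\zeta/J)$. Put also $\psi_{-1}=0$. Since $(|y|-t/2)_+\le y^2/(2t)$, Equ. (\ref{e:clip}) shows that applying $\psi_{J+4}$ changes each of $EZ$ and $EZ'$ by at most $h/16$. Thus $E\psi_{J+4}(Z)-E\psi_{J+4}(Z')\ge h/4$. By telescoping, some $i$ satisfies
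\begin{equation}
\label{e:level}
E(\psi_i-\psi_{i-1})(Z)-E(\psi_i-\psi_{i-1})(Z')\ge h/(8J).
\end{equation}

For this $i$, set $t=t_i$, $\nu=t/(2J)$ and
\[
\phi(y)=E\,\clip_t(y+\sqrt3\nu\zeta)-\clip_{t/2}(y),
\]
omitting the last term if $i=0$. Then $(\psi_i-\psi_{i-1})(y)=E\phi(y+\nu\zeta)$ and $|\phi|\le2t$.

We claim that $E|\phi(Z+\nu\zeta)|\lesssim h$. For $i=0$, this holds because $t=h$. For $i\ge1$, Equ. (\ref{e:clip}) gives $|\phi|\le h/32$ on $[-t/2,t/2]$, and
\[
\Pr[|Z+\nu\zeta|>t/2]\le4E|Z|/t+2e^{-J^2/8}\lesssim h/t .
\]
This proves the claim, and hence $E\phi(Z+\nu\zeta)^2\lesssim ht$.

Let $p$ and $p'$ be the densities of $Z+\nu\zeta$ and $Z'+\nu\zeta$. Put $\mathsf H^2=\int(\sqrt p-\sqrt{p'})^2$, which is at most $\KL(p\|p')$. We have
\[
p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2 .
\]
Equ. (\ref{e:level}) and the Cauchy--Schwarz inequality now give
\[
\frac h{8J}\le\int\phi\,(p-p')\lesssim\mathsf H\sqrt{ht}+t\,\mathsf H^2 .
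\]
Whichever term is larger, $\mathsf H^2\gtrsim h/(J^2t)=h/(2J^3\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{t:probe}]
Write $\eta=2^{-J}$. The choice of $J$ and the bound $r\ge\gamma$ give $d\eta\le2^{-J_0}r^2$. Given $\mathcal F$, draw $U'$ from the posterior law of $U$, independently of everything else. For the uniformly random group $j$, define
\[
Z=\ip{G_j(x)-\tilde G_j}{x-U},\qquad Z'=\ip{G_j(x)-\tilde G_j}{x-U'}.
\]
The snapshot replies are $\tilde G_j=G_j(x_0)+\sigma_0\xi_j$, with $\sigma_0=r\sqrt{M/d}$. We check the hypotheses of Lemma \ref{l:scale}.

\textit{Second moments.} We have $E\|G_j(x)-\tilde G_j\|^2\le128+2\sigma_0^2d\le130d$. Both second moments are therefore at most $520dr^2$. Since $h\ge r^2/400$, this is at most $2^Jh^2$.

\textit{Means.} By construction, $\|x-E[U\mid\mathcal F]\|\le\eta$. Hence $|EZ'|\le\eta\sqrt{130d}$. The average $\tilde G=\frac1M\sum_j\tilde G_j$ is $\mathcal F$-measurable, and $E\|\tilde G\|\le2+r\le3$. Thus
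\[
|EZ-h|\le\big|E\ip{G(x)}{w^*-U}\big|+\big|E\ip{\tilde G}{x-U}\big|\le5\eta .
\]
It follows that $EZ-EZ'\ge h/2$.

\textit{Mean absolute value.} Let $D_j(y,x)=H_j(y)-H_j(x)-\ip{G_j(x)}{y-x}$, which is nonnegative by convexity. Expanding the definitions gives
\[
\ip{G_j(x)-G_j(x_0)}{x-U}=D_j(U,x)+D_j(x,x_0)-D_j(U,x_0).
\]
The negative part of $Z$ is thus at most $D_j(U,x_0)+\sigma_0|\ip{\xi_j}{x-U}|$. For the first term,
\[
\frac1M\sum_jD_j(U,x_0)=F(U)-F(x_0)+\ip{G(x_0)}{x_0-U}\le\Delta(x_0)+4\eta .
\]
For the second, let $\Xi=(\xi_1,\dots,\xi_M)$. However $x$ depends on $\Xi$, we have
\[
\frac1M\sum_j\sigma_0|\ip{\xi_j}{x-U}|\le\frac{2r\sigma_0}{\sqrt M}\|\Xi\|_{\rm op}.
\]
By Equ. (\ref{e:ds}) and $M\le d$, the right side has expectation at most $4r^2$. Therefore
\[
E|Z|\le h+5\eta+2(h_0+4\eta+4r^2)\le4000h .
\]

\textit{Information.} Take $\nu$ from Lemma \ref{l:scale} and set $s=2r/\nu$. Since $r^2/400\le h\le4r$, this strength lies in the stated range. The quantity $I(U;j,Y\mid\mathcal F)$ is the divergence of the law of $(\mathcal F,j,Y,U)$ from that of $(\mathcal F,j,Y,U')$. Apply to both laws the randomized map
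\[
(\mathcal F,j,Y,y)\ \longmapsto\ \ip{Y-\tilde G_j}{x-y}+\frac\zeta s\sqrt{4r^2-\|x-y\|^2}.
\]
The noise in $Y$ is fresh and isotropic, so the two images have the laws of $Z+\nu\zeta$ and $Z'+\nu\zeta$. By data processing,
\[
I(U;j,Y\mid\mathcal F)\gtrsim\frac h{J^3\nu}=\frac{hs}{2rJ^3}\gtrsim\frac{rs}{J^3}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{t:bayes}}
\label{p:bayes}
\begin{proof}
We first analyze the run without early stopping. Each value of $h$ is deterministic, so the sequence of action types and strengths is deterministic too.

The values of $h_0$ lie in $(r^2/400,\,4r]$ and at least halve at each new snapshot. There are thus at most $J$ snapshots. Since $M\le d$, each costs a group at most $d/(Mr)$.

By the chain rule, the information that all probes give about $U$ is at most $\log|\mathcal W|\le dJ$. Proposition \ref{t:probe} therefore bounds their total strength by $c_1dJ^4/r$, for a constant $c_1\ge1$. Each probe has strength at least $2^{-J-5}$, so there are at most $2^{3J}$ probes. Hence the loop ends, and it ends with $E\Delta(x)\le r^2/400$.

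It remains to control the load on each group. We use the following Chernoff bound: a sum of independent variables in $[0,b]$ exceeds $y$ with probability at most $2^{-y/b}$, whenever $y$ is at least six times its mean. The probe strength charged to a fixed group is such a sum, with $b=1600J/r$ and mean at most $c_1dJ^4/(Mr)$. Take $y=6c_1dJ^4/(Mr)$, so that $y/b\ge J^2$ for large $J$.

Set $A=6c_1+1$. An early stop then has probability at most $M2^{-J^2}$. It adds at most $4rM2^{-J^2}\le r^2/400$ to the risk, and the stopped strategy is admissible.
\end{proof}

\section{Proof of Theorem \ref{t:main}}
\label{p:main}
\begin{proof}
\textit{Lower bound.} By Equ. (\ref{e:budget}), Proposition \ref{t:lower} applies with $S_2^2=Nd/\tau^2$ and $S=N\sqrt d/\tau$. Its instances satisfy Assumption \ref{a:2} for every $\lambda$. The larger of its two bounds is $\gtrsim\mathcal R$.

\textit{Upper bound for small budgets.} The output $0$ has error at most $\rho^2/(2\mu)$. With Proposition \ref{t:sgd}, this gives
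\begin{equation}
\label{e:first}
\mathcal E^*\lesssim\mu^{-1}\min\{\rho^2,\ \tau^2/N+\rho\tau/N\}.
\end{equation}
If $\tau\ge\rho$ or $\tau\ge\rho N/d$, the right side is $\lesssim\mathcal R$.

\textit{Upper bound for large budgets.} In the scaling $\rho=\mu=1$, we show that FEDPROBE has error $\lesssim J^{10}\gamma^2$. The output $0$ handles the cases $\gamma>1$ and $r_{\min}>1$, so assume $r_{\min}\le1$. The radii decrease geometrically, so each group spends at most
\[
16J\cdot\frac{AdJ^4}M\cdot\frac2{r_{\min}}=\frac d{M\gamma}.
\]
This is the allowance in Equ. (\ref{e:gamma}).

Suppose that the current set $\mathcal K$ contains $w^*$. By Propositions \ref{t:dual} and \ref{t:bayes}, Equ. (\ref{e:Delta}) and Markov's inequality, each run ends within $r/6$ of $w^*$ with probability at least $1-36/150>3/4$. By Hoeffding's inequality, more than half of the $16J$ runs do so, except with probability $e^{-2J}$.

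On that event, every such output qualifies as the new center. Moreover, any qualifying output is within $r/3$ of one of them. The new center is therefore within $r/2$ of $w^*$.

There are at most $J$ radii, the last is below $2r_{\min}$, and the error is at most $4$ on $\mathbb B$. The final error is thus at most
\[
\frac{4r_{\min}^2}{150}+4Je^{-2J}\lesssim J^{10}\gamma^2 .
\]
In the original scaling, $J\lesssim\log(2+dN\rho/\tau)$, and Equ. (\ref{e:gamma}) gives
\begin{equation}
\label{e:second}
\mathcal E^*\lesssim\frac1\mu\Big(\frac{\tau^2}N+\frac{d\tau^2}{N^2}\Big)\log^{10}(2+dN\rho/\tau).
\end{equation}
Neither protocol uses Assumption \ref{a:2}. Taking the better of Equs. (\ref{e:first}) and (\ref{e:second}) completes the proof.
\end{proof}

\section{Proof of Proposition \ref{t:pay}}
\label{p:pay}
\begin{proof}
An upload of strength $s$ costs $\alpha B^2+\beta\varepsilon^2\ge2C\sqrt{\alpha\beta}\,s$. If the total payment never exceeds $P$, individual rationality bounds the total strength by $S=P/(2C\sqrt{\alpha\beta})$. Proposition \ref{t:lower}(b) then gives $P\gtrsim P^*$.

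For the converse, choose budgets with $\alpha n=\beta m$. The total cost is at most $2C\sqrt{\alpha\beta}\,N\sqrt d/\tau$.

If $\rho^2/(\mu\delta)\le d$, take $\tau$ to be a small constant times $N\mu\delta/\rho$. Then $\tau\le\rho$, and Equ. (\ref{e:first}) gives error at most $\delta$ at cost $\lesssim P^*$.

Otherwise, take $\tau$ to be $N\sqrt{\mu\delta/d}$ divided by a suitable polylogarithmic factor. Since $N\le d$, Equ. (\ref{e:second}) gives error at most $\delta$, at a cost of $P^*$ times a polylogarithmic factor.
\end{proof}

\end{document}
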